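\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{The core of the graph energy game without matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arizmendi and Arizmendi proved, by Jensen's trace inequality, that the vertex energies of a finite simple graph form a payoff in the core of its energy game. We give a proof in a few lines that needs only the spectral theorem and the Cauchy--Schwarz inequality for two vectors. The same computation writes the surplus of a coalition as a sum of squares and determines when it vanishes. We also deduce the version for $p$-Schatten energies, $p\geq1$, from the case $p=1$ for symmetric matrices.
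\end{abstract}

\maketitle

\section{Introduction}

In this note we give an elementary proof of the main theorem of G.~Arizmendi and O.~Arizmendi \cite{AA} on the graph energy game.

The energy $\E(G)$ of a finite simple graph $G$, due to Gutman \cite{Gut}, is the trace of $|A|$, where $A$ is the adjacency matrix. The diagonal entry $\E_G(v)=|A|_{vv}$ is the energy of the vertex $v$ \cite{AJ,AFJ}. In the game of \cite{AA} the players are the vertices, and a coalition is worth the energy of the subgraph it induces. The theorem says that the vertex energies are in the core of this game. This amounts to the inequality
\begin{equation}\label{main}
\E(H)\leq\sum_{v\in V(H)}\E_G(v)\qquad\text{for every induced subgraph $H$ of $G$.}
\end{equation}

The proof in \cite{AA} applies Jensen's trace inequality \cite{HP}. Two more elementary routes can be read off from later work, and both use the positive semidefinite order $\preceq$. The first writes $A$ as a difference of two positive semidefinite matrices and passes to principal submatrices. One concludes with the semidefinite program for the energy of Abiad, Coutinho, Juliano and Reijnders \cite{ACJR}, as Kumar and Pragada do for $H=G-N[v]$ in \cite[Claim 2.1]{KP}, or with a lemma of Samanta, Deepshikha and Das \cite[Lemma 3.1]{SDD}. The second, the simplest we know of, is in Mojallal \cite[proof of Lemma 3.2]{Moj}. It is written for $H=G-v$, but works for any induced subgraph. One extends an eigenbasis of $H$ by zeros, tests the matrix inequality $-|A|\preceq A\preceq|A|$ on each of these vectors, and changes basis to recover the vertex energies.

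The idea here is to go in the opposite direction and restrict the eigenvectors of $G$ to $H$. The right side of \eqref{main} is then a weighted sum of squared lengths, and the left side is the corresponding sum of inner products. The two sums compare term by term. No convexity, matrix inequality or variational formula is needed, and no trace has to be recomputed in a second basis.

This is the sense in which the proof is simpler. Over Mojallal's argument the gain is modest: we use fewer auxiliary facts, but his computation also fits on one line, and both rest on the spectral theorem for $G$ and for $H$. Our one device, multiplying a matrix by its polar factor before taking the trace, is classical. It is a standard way to prove the triangle inequality for the trace norm \cite{Fan}, and related trace norm duality is applied to vertex deletion in \cite{KS}.

The rest of the note has five sections. Section 2 fixes notation. In Section 3 we prove the theorem in 3.1, and obtain superadditivity and the case of equality in 3.2. Section 4 treats the $p$-Schatten energies for $p\geq1$. Section 5 has two examples and Section 6 some closing comments.

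\section{Preliminaries}

\subsection{Graph energy and vertex energy}

Graphs are finite, simple and undirected. For a graph $G=(V,E)$ and $S\subset V$, we write $G[S]$ for the subgraph induced by $S$. If $A$ is a matrix indexed by $V$, then $A_S$ is its principal submatrix on $S$. Thus $A(G[S])=A(G)_S$, where $A(G)$ is the adjacency matrix.

By the spectral theorem, a real symmetric matrix can be written as $A=\sum_j\lambda_jx_jx_j^T$, with $(x_j)$ an orthonormal basis. For $f:\mathbb R\to\mathbb R$ one sets $f(A)=\sum_jf(\lambda_j)x_jx_j^T$. In particular,
\begin{equation}\label{diag}
|A|_{vv}=\sum_j|\lambda_j|\,x_j(v)^2 .
\end{equation}
We put $\E(G)=\Tr|A(G)|$ and $\E_G(v)=|A(G)|_{vv}$.

Let $\sigma(t)=1$ for $t\geq0$ and $\sigma(t)=-1$ for $t<0$. Since $\sigma(t)^2=1$ and $\sigma(t)t=|t|$, for every real symmetric $B$
\begin{equation}\label{sign}
\text{the matrix $U=\sigma(B)$ is orthogonal and $UB=|B|$.}
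\end{equation}

\subsection{Cooperative games}

A game on a finite set $V$ is a real function $w$ on the subsets of $V$ with $w(\emptyset)=0$. It is \emph{superadditive} if $w(S)+w(T)\leq w(S\cup T)$ for disjoint $S$ and $T$. For a payoff $e\in\mathbb R^V$ let $e(S)=\sum_{v\in S}e_v$. The payoff is in the \emph{core} if $e(V)=w(V)$ and $e(S)\geq w(S)$ for all $S\subset V$. The \emph{energy game} on $G$ is $w(S)=\E(G[S])$.

\section{The energy game}

\subsection{The vertex energy is in the core}

We state the inequality for symmetric matrices, which costs nothing and will be useful in Section 4. For $A=A(G)$ it is \eqref{main}, that is, \cite[Theorem 3.5]{AA}.

\begin{thm}\label{ineq}
Let $A$ be a real symmetric matrix indexed by a finite set $V$, and let $S\subset V$. Then
$$\Tr|A_S|\leq\sum_{v\in S}|A|_{vv}.$$
\end{thm}

\begin{proof}
Let $A=\sum_j\lambda_jx_jx_j^T$ be a spectral decomposition and let $z_j$ be the restriction of $x_j$ to $S$, so that $A_S=\sum_j\lambda_jz_jz_j^T$. The matrix $U=\sigma(A_S)$ preserves lengths, so $|z_j^TUz_j|\leq\|z_j\|^2$ by Cauchy--Schwarz. Hence, by \eqref{sign} and \eqref{diag},
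\begin{equation}\label{line}
\Tr|A_S|=\Tr(UA_S)=\sum_j\lambda_j\,z_j^TUz_j\leq\sum_j|\lambda_j|\,\|z_j\|^2=\sum_{v\in S}|A|_{vv}.
\end{equation}
\end{proof}

The main theorem of \cite{AA} follows at once.

\begin{thm}[{\cite[Theorem 3.6]{AA}}]\label{core}
For every graph $G=(V,E)$, the payoff $e=(\E_G(v))_{v\in V}$ is in the core of the energy game on $G$.
\end{thm}

\begin{proof}
We have $e(V)=\Tr|A(G)|=w(V)$, and Theorem \ref{ineq} for $A=A(G)$ gives $w(S)\leq e(S)$.
\end{proof}

\begin{rem}
It is noted in \cite[Remark 3.3]{AA} that the triangle inequality for the trace norm, applied to a splitting of the edges, points away from superadditivity. The computation \eqref{line} proves the triangle inequality for a different splitting, $A_S=\sum_j\lambda_jz_jz_j^T$. The trace norms of these rank one pieces add up to exactly the payment that $S$ receives.
\end{rem}

\subsection{Superadditivity and the surplus of a coalition}

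Superadditivity, obtained in \cite[Proposition 3.2]{AA} from another application of Jensen's trace inequality, needs no further matrix argument.

\begin{cor}\label{super}
The energy game on any graph is superadditive.
\end{cor}

\begin{proof}
Let $S$ and $T$ be disjoint and let $K=G[S\cup T]$. By Theorem \ref{core} for $K$,
\[
w(S)+w(T)\leq\sum_{v\in S}\E_K(v)+\sum_{v\in T}\E_K(v)=w(S\cup T).\qedhere
\]
\end{proof}

Completing the square in \eqref{line} shows how much a coalition gains by staying in $G$. In particular, it breaks even only if each of its members does.

\begin{prop}\label{surplus}
Let $H=G[S]$, and let $\lambda_j$, $z_j$ and $U$ be as in the proof of Theorem \ref{ineq} for $A=A(G)$. Then
\begin{equation}\label{sos}
\sum_{v\in S}\E_G(v)-\E(H)=\frac12\sum_j|\lambda_j|\,\bigl\|Uz_j-\sigma(\lambda_j)z_j\bigr\|^2.
\end{equation}
This quantity is zero if and only if $\E_G(v)=\E_H(v)$ for every $v\in S$.
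\end{prop}

\begin{proof}
As $\|Uz_j\|=\|z_j\|$, the $j$-th term on the right, with the factor $\frac12$, is $|\lambda_j|\|z_j\|^2-\lambda_jz_j^TUz_j$. So \eqref{sos} follows from the equalities in \eqref{line}. If it is zero, then $\lambda_jUz_j=|\lambda_j|z_j$ for all $j$, and
$$|A(H)|=UA_S=\sum_j\lambda_jUz_jz_j^T=\sum_j|\lambda_j|z_jz_j^T=|A|_S.$$
Comparing diagonals gives $\E_H(v)=\E_G(v)$ for $v\in S$. The converse follows by summing over $S$.
\end{proof}

\section{The Schatten energy game}

For $p\geq1$, the $p$-energy game of \cite{AA} is $w_p(S)=\Tr|A(G[S])|^p$, and the $p$-energy of a vertex $v$ is $(|A(G)|^p)_{vv}$. We reduce this game to Theorem \ref{ineq} by the classical method of Hardy, Littlewood and P\'olya \cite{HLP}, which builds convex functions from the functions $|x-t|$.

\begin{thm}[{\cite[Theorem 4.9 and Proposition 4.1]{AA}}]
Let $G$ be a graph and $p\geq1$. The $p$-energies of the vertices form a payoff in the core of $w_p$, and $w_p$ is superadditive.
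\end{thm}

\begin{proof}
Let $A=A(G)$ and fix a nonempty $S\subset V$. For $f:\mathbb R\to\mathbb R$ put
$$D(f)=\sum_{v\in S}f(A)_{vv}-\Tr f(A_S).$$
Then $D$ is linear in $f$ and vanishes on affine functions. Theorem \ref{ineq} for $A-tI$ gives $D(|x-t|)\geq0$ for every real $t$.

Now $D(f)$ depends only on the values of $f$ at the points $t_1<\dots<t_m$ that are eigenvalues of $A$ or of $A_S$. If $f$ is convex, its slopes $s_k$ between $t_k$ and $t_{k+1}$ are nondecreasing. At these $m$ points $f$ agrees with an affine function plus
$$\sum_{1<k<m}\frac{s_k-s_{k-1}}{2}\,|x-t_k|,$$
and so $D(f)\geq0$. For $f(x)=|x|^p$ this says that $S$ receives at least $w_p(S)$. The total payment is $\Tr|A|^p=w_p(V)$, so the payoff is in the core. Superadditivity follows as in Corollary \ref{super}.
\end{proof}

\section{Examples}

In both examples $S=\{1,2\}$ is an edge, so $w(S)=2$ and $U$ exchanges the two coordinates.

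\begin{exa}[Path]
The path with vertices $1,2,3$, in this order, has nonzero eigenvalues $\pm\sqrt2$, with unit eigenvectors $\frac12(1,\pm\sqrt2,1)$. Their restrictions $z_\pm=\frac12(1,\pm\sqrt2)$ satisfy $\|Uz_\pm\mp z_\pm\|^2=\frac12(\sqrt2-1)^2$. By \eqref{sos} the surplus of $S$ is $(\sqrt2-1)^2/\sqrt2=3/\sqrt2-2$, in agreement with $\E_G(1)=1/\sqrt2$ and $\E_G(2)=\sqrt2$.
\end{exa}

\begin{exa}[Cycle]
The cycle with vertices $1,2,3,4$, in this order, has nonzero eigenvalues $\pm2$, with unit eigenvectors $\frac12(1,\pm1,1,\pm1)$. Here $z_\pm=\frac12(1,\pm1)$ and $Uz_\pm=\pm z_\pm$, so the surplus is zero. Thus a nonempty proper coalition in a connected graph can break even. Each of its two vertices has energy $1$ both in the cycle and in the edge, as Proposition \ref{surplus} requires.
\end{exa}

\section{Conclusions and further questions}

The core property of the vertex energy comes down to the fact that an orthogonal matrix preserves lengths. Superadditivity and the corresponding results for $p\geq1$ are consequences of the same computation, so Jensen's trace inequality is not needed for any of them.

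Proposition \ref{surplus} describes the coalitions with zero surplus in spectral terms, and one may ask for a combinatorial description. Our argument does not address the conjecture in \cite{AA} that the Shapley value is also in the core.

\end{document}
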